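# The Complexity of Reasoning with Cardinality Restrictions and Nominals under Succinct Coding of Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size of numbers affects reasoning in the Description Logic $\mathcal{ALCQI}$ with cardinality restrictions or nominals, and in $C^2$, the two-variable logic with counting. These problems are known to be NExpTime-complete for unary and for binary coding of numbers. We show that they can be decided, over arbitrary and over finite models, in nondeterministic time $2^{O(n\log n)}\cdot \ell^{O(1)}$. Here $n$ is the length of the input with each number counted as one symbol, and $\ell$ is the bit length of the largest number. The known procedures are exponential in $\ell$. As a consequence, the problems remain NExpTime-complete for doubly exponential numbers given by straight-line programs or Boolean circuits, where the earlier results yield only 2-NExpTime. If everything except the binary-coded numbers is fixed, the problems are in NP. This is tight: we give a single $\mathcal{ALCQI}$-TBox with one numerical parameter whose consistency is NP-complete. Without inverse roles, the corresponding problem is always in P.

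## 1. Introduction

Description Logics (DLs) describe an application domain by concepts, which denote sets of individuals, and roles, which denote binary relations. Expressive DLs can count in two ways. A *number restriction* counts the neighbours of one individual, as in the following axioms of the DL $\mathcal{ALCQI}$:

$$\texttt{Subnet}\sqsubseteq(=2^{64}\ \texttt{contains}\ \texttt{Address}),\qquad \texttt{Address}\sqsubseteq(\leqslant 1\ \texttt{contains}^{-1}\ \texttt{Subnet}).$$

A *cardinality restriction* (Baader et al., 1996) counts all instances of a concept, as in $(\leqslant 2^{128}\ \texttt{Address})$. The DL $\mathcal{ALCQIO}$ adds *nominals*, which are concepts with exactly one instance.

Tobies (2000) proved that consistency of $\mathcal{ALCQI}$ cardinality restrictions and satisfiability of $\mathcal{ALCQIO}$-concepts are NExpTime-complete. His upper bound uses a translation into $C^2$ and a result of Pacholski et al. (1997), and it requires unary coding of numbers. He asked whether a more compact coding makes the problems harder. Pratt-Hartmann (2005, 2010) showed that binary coding does not. Later work has concentrated on adding further arithmetic to these logics and their relatives (Rudolph, 2019; Benedikt et al., 2020, 2025, 2026).

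The result for binary coding does not remove the dependence on the *values* of the numbers. The procedure of Pratt-Hartmann (2005) inspects domains up to the size of the largest number directly, and it refines the types of individuals by a colouring with more colours than that number. In the example, its running time is governed by $2^{128}$ and not by $128$. Avoiding this effect is also the aim of algebraic reasoning methods for DLs (Haarslev et al., 2001).

We show that the nondeterministic running time can be made polynomial in the *number of digits*, with an exponent that does not depend on the input. This holds for all of $C^2$, over arbitrary and over finite models. Tobies's theorem therefore extends to every coding that can be converted to binary in exponential time. Such codings can express $2^{2^r}$ in space polynomial in $r$. To our knowledge, the best previous bound for them was 2-NExpTime, obtained by converting to binary first.

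| | $\mathcal{ALCQ}$, card. restr. | $\mathcal{ALCQI}$, card. restr. | $\mathcal{ALCQIO}$, concepts | $C^2$ |
|---|---|---|---|---|
| Unary | ExpTime-c. | NExpTime-c. | NExpTime-c. | NExpTime-c. |
| Binary | NExpTime-c. | NExpTime-c. | NExpTime-c. | NExpTime-c. |
| Straight-line programs, circuits | NExpTime-c. | **NExpTime-c.** | **NExpTime-c.** | **NExpTime-c.** |
| Binary, fixed skeleton | in P | **NP-c.** | **NP-c.** | **NP-c.** |

Figure 1: Complexity results, with the main new ones in bold face. The skeleton is the input without its numbers. In the last row, "NP-c." means in NP for every skeleton and NP-hard for some skeleton.

Section 2 gives the basic definitions. Section 3 proves the upper bound. The difficulty lies in concepts that have too many instances to list, but no more than the numbers in the input. The roles between such concepts can be forced to be dense, and the resulting constraints on cardinalities are not linear. We show that such a structure can be rewired so that its elements have few different degree vectors. Section 4 exploits the non-linearity to prove NP-hardness for a fixed skeleton. This separates $\mathcal{ALCQI}$ from $\mathcal{ALCQ}$ unless P = NP, although both are NExpTime-complete under binary coding.

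## 2. The Logics and the Coding of Numbers

**Definition 2.1** *$\mathcal{ALCQI}$-concepts are built from concept names by $\neg C$, $C\sqcap C'$, $(\geqslant m\ S\ C)$ and $(\leqslant m\ S\ C)$, where $m\in\mathbb N$ and $S$ is a role name or its inverse. An interpretation consists of a non-empty domain, a subset for each concept name, and a binary relation for each role name. The concept $(\bowtie m\ S\ C)$, for ${\bowtie}\in\{\geqslant,\leqslant\}$, holds at an element if its number of $S$-successors in $C$ is $\bowtie m$.*

*A* cardinality restriction *$(\bowtie m\ C)$ is satisfied if the number of instances of $C$ is $\bowtie m$. A* $T_C$Box *is a finite set of cardinality restrictions. It is* (finitely) consistent *if it has a (finite) model.*

*$\mathcal{ALCQIO}$ adds nominals, which are interpreted as singletons. $\mathcal{ALCQ}$ and $\mathcal{ALCQO}$ are the fragments without inverse roles.*

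We use the usual abbreviations $\sqcup$, $\exists S.C$ and $(=m\ S\ C)$, and we write $C\sqsubseteq C'$ for $(\leqslant 0\ C\sqcap\neg C')$. The logic $C^2$ is first-order logic with two variables, unary and binary predicates, equality, and the quantifiers $\exists^{\geq m}$ and $\exists^{\leq m}$.

**Definition 2.2** *The* skeleton *of a concept, $T_C$Box or sentence is obtained by replacing each number with a placeholder. We write $n$ for its number of symbols. We write $M$ for the least integer $\geq 2$ that exceeds all numbers in the input, and $\ell$ for the bit length of $M$.*

The standard translation into $C^2$ (Borgida, 1996; Tobies, 2000) preserves models. It increases $n$ by a constant factor and introduces no numbers other than $0$ and $1$. It is therefore enough to prove upper bounds for $C^2$.

**Definition 2.3** *A* coding *is a map from strings onto $\mathbb N$. For $j\geq1$, it is* $j$-exponential *if the binary expansion of the value of a string can be computed in $j$-fold exponential time. For $j=1$ we call it* exponential.

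Besides unary and binary coding, the following codings are exponential (malformed strings denote $0$):

- expressions $a\cdot 10^b$, with $a$ and $b$ in binary;
- straight-line programs over $0,1,+,\times$;
- Boolean circuits whose truth table is the binary expansion of the number.

## 3. Consistency is NExpTime-complete for Every Exponential Coding

We first restate satisfiability as a problem about edge-coloured graphs. We then solve this problem for finite graphs of a given size, and finally reduce the general case to that one.

### 3.1 Degree Systems

Let $\Gamma$ be a finite set of *colours* with an involution $c\mapsto\bar c$. A *$\Gamma$-graph* on a set $V$ assigns a colour $\chi(a,b)$ to each ordered pair of distinct vertices, such that $\chi(b,a)=\overline{\chi(a,b)}$. Whenever we set the colour of a pair, we set that of the reverse pair accordingly. The *degree vector* $\deg(a)$ has the entries
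$$\deg_c(a)=|\{b\neq a \mid\chi(a,b)=c\}|.$$
A *box* is a product of finite, possibly empty, intervals of integers. For a matrix $W\in\{0,1\}^{k\times\Gamma}$ with columns $W_c$, we have $W\deg(a)=\sum_{b\ne a}W_{\chi(a,b)}$. In infinite graphs we take this sum as the definition of $W\deg(a)$.

**Definition 3.1** *A* degree system *consists of a finite set $\Pi$ of* types*, a set $\Gamma$ of colours each having a* source *in $\Pi$, a matrix $W\in\{0,1\}^{k\times\Gamma}$, and a box $B_\pi\subseteq\mathbb N^k$ for each type $\pi$. The* target *of $c$ is the source of $\bar c$.*

*A* typed graph *is a non-empty $\Gamma$-graph in which each vertex $a$ has a type $\tau(a)$ and every colour $\chi(a,b)$ has source $\tau(a)$. It is a* solution *if $W\deg(a)\in B_{\tau(a)}$ for all $a$.*

The next lemma is a variant of the Scott normal form.

**Lemma 3.2** From a $C^2$-sentence $\varphi$ one can compute, in time $2^{O(n)}\ell^{O(1)}$, a degree system with $|\Pi|,|\Gamma|\le 2^{O(n)}$, $1\le k=O(n)$ and $B_\pi\subseteq[0,M]^k$. The system has a solution on a set $V$ iff $\varphi$ has a model with domain $V$.

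**Proof.** Rewrite $\varphi$ so that all quantifiers have the form $\exists^{\ge m}$ with $1\le m\le M$, and so that at least one occurs. Working from the inside out, replace each subformula $\exists^{\geq m_i}y\,\psi_i$ with quantifier-free $\psi_i$ by a fresh atom $A_i(x)$. Treat quantification over $x$ symmetrically. This yields a sentence
$$\forall x\forall y\,\psi_0\ \wedge\ \bigwedge_{i=1}^k\forall x\,\bigl(A_i(x)\leftrightarrow\exists^{\ge m_i}y\,\psi_i\bigr)$$
with quantifier-free $\psi_0,\dots,\psi_k$, which is satisfiable over the same domains as $\varphi$.

Take fresh binary predicates $R_i$. Let $\theta(x,y)$ be the conjunction of $\psi_0$ and all formulae
$$R_i(x,y)\to\psi_i\qquad\text{and}\qquad(\neg A_i(x)\wedge\psi_i)\to R_i(x,y).$$
A structure satisfies the sentence above iff the $R_i$ can be interpreted so that $\forall x\forall y\,\theta$ holds, every element in $A_i$ has exactly $m_i$ $R_i$-successors, and every other element has fewer than $m_i$.

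Let $\Pi$ consist of the atomic 1-types, including atoms $R(x,x)$, that satisfy $\theta(x,x)$. Let $\Gamma$ consist of the atomic 2-types of distinct elements that satisfy $\theta(x,y)\wedge\theta(y,x)$ and whose two 1-types are in $\Pi$. The involution exchanges $x$ and $y$, and the source is the 1-type of $x$. The $i$th entry of $W_c$ is $1$ iff $R_i(x,y)\in c$.

Finally, let $\varepsilon=1$ if $R_i(x,x)\in\pi$, and $\varepsilon=0$ otherwise. The $i$th interval of $B_\pi$ is $\{m_i-\varepsilon\}$ if $A_i(x)\in\pi$, and $[0,m_i-1-\varepsilon]$ otherwise. ∎

We use the following known results. Logarithms are to base 2.

**Theorem 3.3**

1. (Grinberg & Sevast'yanov, 1980) A finite family of vectors in $[-1,1]^k$ with sum $0$ can be ordered so that all partial sums lie in $[-k,k]^k$.
2. (Eisenbrand & Shmonin, 2006) Let $H\geq1$. A non-negative integer combination of vectors from $\mathbb Z^d\cap[-H,H]^d$ is also such a combination of at most $2d\log(4dH)$ of these vectors.
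3. (Papadimitriou, 1981) Consider $d$ linear equations in $r$ unknowns whose coefficients and constants are integers in $[-H,H]$. If they have a solution over $\mathbb N$, then they have one with all values at most $r(dH)^{2d+1}$.
4. (König; Petersen; see Diestel, 2017) The edges of a finite $t$-regular bipartite graph can be partitioned into $t$ perfect matchings. For even $t$, the edges of a finite $t$-regular graph can be partitioned into $t/2$ spanning 2-regular subgraphs.

Throughout, let
$$\delta=(2k+1)^k.$$
By part 1, every finite zero-sum family in $\{-1,0,1\}^k$ splits into zero-sum subfamilies of size at most $\delta$. Indeed, the non-empty partial sums of a minimal zero-sum family are pairwise distinct. This argument is taken from Eisenbrand et al. (2018). The statement also holds for $k=0$, where $\delta=1$.

### 3.2 Compressing Finite Graphs

Consider a finite $\Gamma$-graph whose vertices are partitioned into *classes*. Its *census* consists of the sizes of the classes and the numbers
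$$e(P,c,Q)=|\{(a,b)\in P\times Q\mid a\ne b,\ \chi(a,b)=c\}|.$$
Given $W\in\{0,1\}^{k\times\Gamma}$ and a box $B_P$ for each class $P$, the graph *respects the boxes* if $W\deg(a)\in B_P$ whenever $a\in P$.

The first step makes the degrees within a class almost equal. It is essential that the error does not depend on the boxes. Exchanges along alternating paths are classical in balanced edge colouring; here several paths are exchanged at once in order to stay inside the boxes.

**Lemma 3.4** Let $k\ge0$. For every finite graph that respects the boxes, there is one with the same census that respects the boxes and satisfies $|\deg_c(a)-\deg_c(a')|\le\delta$ for all colours $c$ and all $a,a'$ in the same class.

**Proof.** Among the graphs with the given classes and census that respect the boxes, choose one that minimises $\sum_a\|\deg(a)\|_2^2$. Suppose that $a,a'$ lie in the same class and that $v=\deg(a')-\deg(a)$ has an entry with $|v_c|>\delta$.

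Consider the following *moves*. For each $b\notin\{a,a'\}$, one move exchanges $\chi(a,b)$ and $\chi(a',b)$. One further move exchanges $\chi(a,a')$ and $\chi(a',a)$. Different moves affect different pairs. Each move preserves the census and the degree vectors of all vertices other than $a$ and $a'$.

A move turns one colour $c_1$ at $a$ into a colour $c_2$, and one $c_2$ at $a'$ into $c_1$. Represent it by an arc $c_1\to c_2$. In the resulting directed multigraph on $\Gamma$, the vector of in-degrees minus out-degrees is $v$. Its arcs can therefore be partitioned into cycles and paths, where each path leads from a colour at which $v$ is negative to a colour at which $v$ is positive. For the $j$th path, let $z_j$ be the unit vector of its end minus that of its start. Then $\sum_j z_j=v$, and every non-zero entry of $z_j$ has the sign of the corresponding entry of $v$.

The vectors $Wz_j$ lie in $\{-1,0,1\}^k$ and have sum $Wv$. Extend them to a zero-sum family by adding, for each $i$, $|(Wv)_i|$ copies of the $i$th unit vector multiplied by $-\operatorname{sign}(Wv)_i$. Split this family into zero-sum subfamilies of size at most $\delta$. Choose a subfamily containing a member $Wz_j$ with $(z_j)_c\ne0$, and let $u$ be the sum of those $z_j$ whose index occurs in it. Then:

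- each entry of $u$ lies between $0$ and the corresponding entry of $v$;
- $0<|u_c|\le\delta<|v_c|$;
- each entry of $Wu$ lies between $0$ and the corresponding entry of $Wv$, because $-Wu$ is a sum of some of the added vectors.

Perform all moves on the chosen paths. The degree vectors of $a$ and $a'$ become $\deg(a)+u$ and $\deg(a')-u$. Their images under $W$ lie entrywise between $W\deg(a)$ and $W\deg(a')$, so the boxes are still respected. The sum of squares changes by $-2\,u\cdot(v-u)<0$, a contradiction. ∎

The next lemma adds a sparse colour to a *partial* graph, in which some pairs are uncoloured. It uses edge switching, as do Kopczyński and Tan (2015) and Benedikt et al. (2020). We need separate degree bounds for the two ends of an edge.

**Lemma 3.5** Consider a partial $\Gamma$-graph on a countable set $V$, a colour $c$, and *demands* $r_c,r_{\bar c}:V\to\mathbb N$ with the same sum $E\in\mathbb N\cup\{\infty\}$. If $c=\bar c$, the two functions coincide and $E$ must be even or infinite. The *load* of $a$ is the number of vertices joined to $a$ by a coloured pair, plus $\sum_{c'\in\{c,\bar c\}}r_{c'}(a)$.

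Let $\alpha,\beta\ge1$ be real numbers. Suppose that the load is at most $\alpha$ wherever $r_c>0$, that it is at most $\beta$ wherever $r_{\bar c}>0$, and that $E>8\alpha\beta$. Then some uncoloured pairs can be coloured with $c$ and $\bar c$ so that $\deg_c$ increases by $r_c$ and $\deg_{\bar c}$ by $r_{\bar c}$.

**Proof.** If $c\ne\bar c$, put $f=r_c$ and $g=r_{\bar c}$. Otherwise, write $r_c=f+g$ with non-negative integer functions of equal sum. In both cases $\sum f=\sum g>4\alpha\beta$. It suffices to find arcs with out-degrees $f$ and in-degrees $g$ that lie on distinct uncoloured two-element sets. These arcs then receive the colour $c$.

If $E=\infty$, enumerate all units of $f$ and $g$. Repeatedly match the first unmatched unit, say at $a$, with an unmatched unit of the other function at a vertex that is distinct from $a$ and not yet joined to $a$. This is possible because both supports are infinite, while only finitely many vertices are excluded at each step.

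Let $E$ be finite. Among all directed multigraphs with the required degrees, loops allowed, choose one that covers as many uncoloured two-element sets as possible. Suppose that an arc $(a,b)$ is a loop, lies on a coloured pair, or covers the same set as another arc. Let $N(x)$ consist of $x$ and all vertices joined to $x$ by an arc or a coloured pair. At most
$$(\alpha+1)\beta+(\beta+1)\alpha\le4\alpha\beta$$
arcs $(a',b')$ have $b'\in N(a)$ or $a'\in N(b)$. Choose an arc with neither property, and replace $(a,b),(a',b')$ by $(a,b'),(a',b)$.

Removing $(a,b)$ uncovers nothing, and then removing $(a',b')$ uncovers at most one set. Both new arcs lie on uncoloured sets that were not covered before. These two sets are distinct unless both removed arcs were loops, in which case nothing was uncovered. So more sets are covered than before, a contradiction. ∎

We can now prove the central lemma.

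**Lemma 3.6** Let a graph with $N$ vertices, $p$ classes and $q$ colours respect the boxes. Then there is a graph with the same census that respects the boxes and whose number of distinct degree vectors is bounded by a fixed polynomial in $p$, $q$, $\delta$ and $\log N$.

**Proof.** *Step 1: Blocks.* Split each class into *blocks* whose sizes are distinct powers of two. There are $p'\le p(1+\log N)$ blocks. Replace the colour $c$ of a pair from blocks $P,Q$ by $(P,c,Q)$. This refined colour has inverse $(Q,\bar c,P)$ and column $W_c$. There are $q'=p'^2q$ refined colours, and $q$ of them lead from a given block to a given block.

From now on we use the refined colours, and each block inherits the box of its class. Since $k$ is unchanged, Lemma 3.4 lets us assume that degrees within a block differ by at most $\delta$ in every colour. Call this graph $G$, with colouring $\chi$, and let $e_c$ be the number of its ordered pairs of colour $c$.

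Put $Z=49q^2\delta^2$. A block is *small* if it has fewer than $Z$ vertices, and a colour $c$ is *rare* if $e_c<Z$. Let $S$ be the union of the small blocks. Let $X$ consist of $S$ and both ends of all pairs with a rare colour. The rare colours are closed under the involution, so $|X|\le(p'+q')Z$.

*Step 2: Representatives.* The *profile* of a vertex $a\notin S$ is the concatenation of

- the unit vector that indicates the block of $a$,
- the vector $\deg(a)$, and
- for each $s\in S$, the unit vector that indicates $\chi(a,s)$.

Profiles have dimension $d=p'+q'+q'|S|$ and entries at most $N$. By Theorem 3.3(2), the sum of the profiles of the vertices outside $X$ is a non-negative integer combination of at most $2d\log(4dN)$ of these profiles. Because of the block indicators, this combination uses exactly $|P\setminus X|$ profiles from each block $P$, counted with multiplicity. Hence there is a map $\rho:V\to V$ such that:

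- $\rho$ preserves blocks, fixes $X$ pointwise, and maps $V\setminus X$ into itself;
- the image of $\rho$ has at most $|X|+2d\log(4dN)$ elements;
- summed over all $a\notin S$, the profiles of $\rho(a)$ and those of $a$ have the same total.

We construct a graph $G'$ in which every vertex $a$ has the degree vector
$$g(a):=\deg(\rho(a)).$$
This will prove the lemma. Indeed, $G'$ then respects the boxes and has few degree vectors. The sum of all degree vectors is unchanged, and for refined colours this sum determines the edge counts of the census.

Pairs inside $S$ keep their colours. For $a\notin S$ and $s\in S$, the pair $(a,s)$ receives the colour $\chi(\rho(a),s)$. By the third property of $\rho$, every $s\in S$ keeps its degree vector. Every $a\notin S$ has the required degrees towards the small blocks.

It remains to colour the pairs between two blocks $P,Q$ with $Z\le|P|\le|Q|$, where $P=Q$ is allowed. We treat each unordered choice of $P,Q$ on its own and ignore all other pairs. Let $c$ range over the $q$ colours from $P$ to $Q$. We know that
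$$\sum_{a\in P}g_c(a)=e_c=\sum_{b\in Q}g_{\bar c}(b),\qquad \sum_c g_c(a)=|Q\setminus\{a\}|,\qquad\sum_c g_{\bar c}(b)=|P\setminus\{b\}|$$
for $a\in P$ and $b\in Q$. The values of $g_c$ on $P$ differ by at most $\delta$, as do those of $g_{\bar c}$ on $Q$. If $c=\bar c$, then $e_c$ is even.

*Step 3: Splitting off a regular part.* The ratio $\lambda=|Q|/|P|$ is an integer, because both sizes are powers of two. Define the even numbers
$$t_c=\max\Bigl\{0,\ 2\Bigl\lfloor\tfrac12\bigl(e_c/|Q|-\delta\bigr)\Bigr\rfloor\Bigr\}$$
and the demands
$$r_c(a)=g_c(a)-\lambda t_c\quad(a\in P),\qquad r_{\bar c}(b)=g_{\bar c}(b)-t_c\quad(b\in Q),$$
which are zero elsewhere. For $P=Q$ the two definitions agree, since $\lambda=1$ and $t_c=t_{\bar c}$. Both demands have the sum $E_c=e_c-t_c|Q|$, which is even if $c=\bar c$.

If $t_c=0$, the demands are non-negative and $E_c=e_c$. If $t_c>0$, then $E_c\ge\delta|Q|\geq Z$. In that case both demands have average at least $\delta$ on their blocks, so they are again non-negative. In particular, $E_c\ge Z$ for every colour that is not rare. In all cases $E_c<(\delta+2)|Q|$, and therefore
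$$r_c(a)\le E_c/|P|+\delta,\qquad r_{\bar c}(b)\le2\delta+1\le3\delta.\tag{1}$$

*Step 4: Meeting the demands.* If $c$ is rare, then $t_c=0$. Moreover, $g_c=\deg_c$ and $g_{\bar c}=\deg_{\bar c}$ by the first property of $\rho$. We meet the demands of all rare colours by copying their pairs from $G$.

Insert the other colours by Lemma 3.5, each together with its inverse, in non-decreasing order of $E_c$. When $c$ is inserted, every colour $c'$ placed earlier has $E_{c'}\le E_c$. By (1), the loads are at most $\alpha=q(E_c/|P|+\delta)$ on $P$ and at most $\beta=3q\delta$ on $Q$. Since $|P|\ge Z$ and $E_c\ge Z$,
$$8\alpha\beta=24q^2\delta\,(E_c/|P|+\delta)\le48q^2\delta^2E_c/Z<E_c.$$
So the lemma applies.

*Step 5: Colouring the regular part.* Let $t=\sum_c t_c$. The pairs between $P$ and $Q$ that are still uncoloured form a graph of degree $\lambda t$ on $P$ and degree $t$ on $Q$.

If $P\ne Q$, split each vertex of $P$ into $\lambda$ vertices of degree $t$. By Theorem 3.3(4), the resulting graph splits into $t$ perfect matchings. Give $t_c$ of them the colour $c$, directed from $P$ to $Q$. Each $a\in P$ gains $\lambda t_c$ in colour $c$, and each $b\in Q$ gains $t_c$ in colour $\bar c$.

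If $P=Q$, split the graph into $t/2$ spanning 2-regular subgraphs and orient each of their cycles cyclically. For each $c$, give the arcs of $t_c/2$ of these subgraphs the colour $c$. Each vertex gains $t_c/2+t_{\bar c}/2=t_c$ in colour $c$.

In both cases the degrees are now those prescribed by $g$. ∎

A graph with few degree vectors has a short numerical description. Recovering a graph from such a description is an instance of the amalgamation method of design theory (Hilton, 1984; Hilton & Johnson, 2004). Certificates with few distinct vectors also appear in the work of Onn (2014) on huge tables.

**Lemma 3.7** Given $\Gamma$, $W$, boxes and a proposed census, with numbers in binary, one can decide whether some graph with this census respects the boxes in nondeterministic time polynomial in $\delta$ and the length of the input.

**Proof.** Natural numbers $N_P$ and $e(P,c,Q)$ form the census of some graph iff

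- $e(P,c,Q)=e(Q,\bar c,P)$;
- $e(P,c,P)$ is even whenever $c=\bar c$; and
- $\sum_c e(P,c,Q)$ equals $N_PN_Q$ for $P\ne Q$, and $N_P(N_P-1)$ for $P=Q$.

For sufficiency, distribute the colours over the pairs arbitrarily in the stated numbers.

The algorithm guesses a subdivision of the classes into non-empty *groups*, described by their sizes. The number of groups in each class is at most the bound of Lemma 3.6. It guesses a census for the groups that meets the three conditions and adds up to the given census. For each group $P$, it also guesses a vector $v^P\in\mathbb N^\Gamma$. It checks that $Wv^P$ lies in the box of the class containing $P$, and that
$$\sum_Qe(P,c,Q)=N_P\,v^P_c\qquad\text{for all }c.$$

If the required graph exists, apply Lemma 3.6 and group the vertices by class and degree vector. This gives a successful guess.

Conversely, given a successful guess, take any graph with the guessed census. Apply Lemma 3.4 to the groups with $k=0$. Afterwards, the degrees in colour $c$ within a group $P$ differ by at most $1$, and their average is the integer $v^P_c$. Hence they all equal $v^P_c$, and the boxes are respected. ∎

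### 3.3 Reducing Consistency to Finite Graphs

Fix a degree system as in Lemma 3.2, and put
$$p=|\Pi|,\qquad q=|\Gamma|,\qquad D=kM,\qquad L=9D^2.$$
Following Pratt-Hartmann (2005), we call $c$ a *message* if $W_c\neq0$. A message $c$ is *invertible* if $\bar c$ is also a message, and *one-way* otherwise. A colour is *silent* if neither it nor its inverse is a message. In a solution, every vertex sends at most $D$ messages.

The distinction between rare and frequent types, and the description of vertices by stars, are standard for $C^2$ (Pratt-Hartmann, 2005, 2010). In our setting, the finite part of the description will be handled by Lemma 3.7 and never written down.

**Definition 3.8** *A* sketch *consists of the following data.*

**(S1)** *A set $\Lambda\subseteq\Pi$ of* frequent *types, with a silent colour from $\pi$ to $\pi'$ for all $\pi,\pi'\in\Lambda$. A set $F$ of messages between frequent types, containing all one-way messages between them. The set $F^\circ$ of invertible members of $F$ is closed under the involution.*

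**(S2)** *A finite typed graph $K$, the* core*, which has at least $L$ vertices of each frequent type and uses no colour from $F$. Each $a\in K$ has a vector $h(a)\in\mathbb N^\Gamma$, supported on colours in $F$ with source $\tau(a)$, such that $W(\deg_K(a)+h(a))\in B_{\tau(a)}$. For $c\in F^\circ$, we require $\sum_{a\in K}h_c(a)\ge L$.*

**(S3)** *A countable set $Y$ of further vertices $a$, each labelled with a* star *$(\tau(a),h(a))$. A star is a pair $(\pi,h)\in\Lambda\times\mathbb N^\Gamma$ such that:*

- *$Wh\in B_\pi$;*
- *if $h_c>0$, then $c$ has source $\pi$, and either $c\in F$, or the target of $c$ is not frequent and $\bar c$ is not a message;*
- *for each $\sigma\notin\Lambda$, the sum of the $h_c$ over the colours with target $\sigma$ is the number of core vertices of type $\sigma$.*

*These data must satisfy:*

**(S4)** *For $c\in F^\circ$, the total $H_c=\sum_{a\in K\cup Y}h_c(a)$ equals $H_{\bar c}$. If $c=\bar c$, it is even or infinite.*

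**Lemma 3.9** If there is a sketch, then there is a solution on $K\cup Y$.

**Proof.** Call a vertex frequent if its type is. Start with the colouring of $K$, and erase all silent colours between frequent vertices. Join each $a\in Y$ to the non-frequent vertices, using each colour $c$ with non-frequent target exactly $h_c(a)$ times. This is possible by (S3).

Only pairs of frequent vertices remain to be coloured. Those that are already coloured carry invertible messages, since $K$ uses no colour from $F$. Regard $h_c(a)$, for $c\in F$, as a demand of $a$. By the box conditions, the messages that $a$ already sends and its unmet demands together number at most $D$. This remains true throughout the construction.

Apply Lemma 3.5 to the frequent vertices, once for each set $\{c,\bar c\}\subseteq F^\circ$. All loads are at most $D$, condition (S4) holds, and $H_c\ge L>8D^2$. So all demands for invertible messages can be met.

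For the one-way messages, we use the familiar circular choice of witnesses. Divide the frequent vertices into sets $V_0,V_1,V_2$, each containing at least $D$ vertices of every frequent type. A vertex $a\in V_i$ sends its one-way messages in $F$ to $V_{i+1}$, with indices modulo 3. Every coloured pair from $a$ to $V_{i+1}$ is then a message sent by $a$. As long as $a$ has an unmet demand, there are fewer than $D$ such pairs, so a vertex of the required type is available.

Give all remaining pairs silent colours, using (S1). Apart from those counted in $\deg_K(a)$ or $h(a)$, all colours at a vertex $a$ have zero columns in $W$. So do the erased colours. By (S2) and (S3), the result is a solution. ∎

**Lemma 3.10** If there is a countable solution, then there is a sketch with $|K|\le pL(D+1)+qL$ in which $Y$ is described by a list of $2^{O(n)}\ell^{O(1)}$ bits, consisting of stars and their multiplicities in $\mathbb N\cup\{\infty\}$. If the solution is finite, then $Y$ can be chosen finite.

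**Proof.** Let $\Lambda$ consist of the types with at least $L$ vertices. Between $L$ vertices of one such type and $L$ vertices of another, at most $2LD<L^2$ pairs are not silent. Among $L$ vertices of a single type, at most $LD<\binom L2$ unordered pairs are not silent. So the silent colours required by (S1) exist. Let $F$ consist of the one-way messages between frequent types, and of those invertible messages between frequent types that occur on at least $L$ ordered pairs.

Put the following vertices into $K$:

- all non-frequent vertices, and all receivers of their messages;
- $L$ vertices of each frequent type;
- for each invertible message $c$, the first components of $L$ pairs of colour $c$, or of all such pairs if there are fewer.

This respects the size bound. Let $Y$ consist of the other vertices. For $c\in F$, put $h_c(a)=\deg_c(a)$. For $a\in Y$, do the same for all colours with non-frequent target. All other entries are zero. The core inherits its colours from the solution, except that a pair is made silent if its colour or the inverse colour is in $F$.

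Consider a message $c\notin F$ sent by a core vertex. We have $\bar c\notin F$, since otherwise $\bar c\in F^\circ$ and hence $c\in F$. The receiver lies in $K$: either one of the two ends is not frequent, or $c$ and $\bar c$ are invertible messages with fewer than $L$ occurrences. So the core retains this message, and (S2) follows. Non-frequent vertices send no messages to $Y$, which gives (S3). Condition (S4) holds because $H_c$ counts the ordered pairs of colour $c$.

It remains to simplify $Y$. The entries of stars are at most $L$, so there are finitely many stars. Their multiplicities are constrained only by (S4). For each $c\in F^\circ$ with $H_c=\infty$, select a star with $h_c>0$ that occurs infinitely often, and give it multiplicity $\infty$. This ensures (S4) for these colours.

Every star that occurs infinitely often vanishes on the colours $c\in F^\circ$ with finite $H_c$. For these colours, if there are any, (S4) is a system of at most $q$ linear equations. Its unknowns are the multiplicities of the stars and, for $c=\bar c$, an unknown $y_c$ with $H_c=2y_c$. The system has a solution over $\mathbb N$: use the original multiplicities where they are finite, and $0$ elsewhere. Its coefficients have absolute value at most $D$, and its constants at most $D|K|$.

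By Theorem 3.3(2), there is a solution with $r\le2q\log(4qD)$ non-zero unknowns. By Theorem 3.3(3), applied to these unknowns, their values can be bounded by $r(qD|K|)^{2q+1}$. The stars with these multiplicities, together with the selected stars of infinite multiplicity, form the new set $Y$. If the solution was finite, no star of infinite multiplicity was selected. ∎

**Theorem 3.11** Satisfiability and finite satisfiability of $C^2$-sentences with binary-coded numbers can be decided in nondeterministic time
$$2^{O(n\log n)}\cdot\ell^{O(1)},$$
where the implied constants are absolute. The same bound holds for consistency of $\mathcal{ALCQIO}$-$T_C$Boxes and for satisfiability of $\mathcal{ALCQIO}$-concepts, over arbitrary and over finite models.

**Proof.** Compute the degree system of Lemma 3.2. By the Löwenheim–Skolem theorem and Lemmas 3.9 and 3.10, it suffices to test for a sketch within the bounds of Lemma 3.10. For finite satisfiability, we forbid the multiplicity $\infty$.

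We encode the core and its vectors $h(a)$ in one graph $K^+$. Its classes are the types, together with a new class $*$ of $D$ dummy vertices. Add a self-inverse colour $0$ whose column in $W$ is zero, and use it between dummy vertices. Join each $a\in K$ to the dummy vertices, using each $c\in F$ exactly $h_c(a)$ times and the colour $0$ otherwise. This is possible because $\sum_c h_c(a)\le D$. Give the class $\pi$ the box $B_\pi$, and give the class $*$ the vacuous box $[0,|K|+D]^k$.

The graph $K^+$ respects these boxes, and its census has the following properties:

- some class other than $*$ is non-empty, and each frequent type has at least $L$ vertices;
- from a type $\pi$ to a type $\sigma$, only colours in $\Gamma\setminus F$ with source $\pi$ and target $\sigma$ occur;
- from a type $\pi$ to $*$, only $0$ and colours in $F$ with source $\pi$ occur;
- $e(\pi,c,*)\ge L$ for each $c\in F^\circ$ with source $\pi$.

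Conversely, every graph that respects the boxes and has such a census yields data satisfying (S2), by reading $h(a)$ off the pairs from $a$ to $*$. For $c\in F$ with source $\pi$, we have $\sum_{a\in K}h_c(a)=e(\pi,c,*)$. Hence (S3) and (S4) depend on the core only through this census.

The algorithm guesses $\Lambda$, $F$, the list describing $Y$, and the census of $K^+$. Since $\log(|K|+D)=O(n+\ell)$, these have $2^{O(n)}\ell^{O(1)}$ bits in total. It checks (S1), (S3), (S4) and the four properties above, and then runs the procedure of Lemma 3.7. As $\delta=2^{O(n\log n)}$, the time bound follows. ∎

**Corollary 3.12** For every exponential coding of numbers, consistency of $\mathcal{ALCQI}$-$T_C$Boxes, satisfiability of $\mathcal{ALCQIO}$-concepts and satisfiability of $C^2$-sentences are NExpTime-complete. This holds over arbitrary and over finite models.

**Proof.** After conversion to binary, $\ell$ is at most exponential in the length of the input. Theorem 3.11 then gives the upper bound. The lower bound is that of Tobies (2000, Theorem 3.8). His reduction uses only numbers up to $2$, and its $T_C$Boxes have only finite models. It transfers to $\mathcal{ALCQIO}$-concepts by Lemma 4.3 below. ∎

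## 4. Reasoning with a Fixed Skeleton

By Theorem 3.11, consistency is in NP if the skeleton is fixed and the numbers are given in binary. In this section we show that a single varying number can already make the problem NP-hard.

### 4.1 Expressing Multiplication Using Number Restrictions

Multiplying cardinalities by counting edges is known from undecidability proofs for logics that can compare two counts directly (Baader et al., 2020). $\mathcal{ALCQI}$ has no such comparison, but a number restriction can simulate it for sets of bounded size.

**Lemma 4.1** Let $\Sigma$ be a finite system of equations of the forms $z=u+v$ and $z=u\cdot v$, with a distinguished unknown $z_0$. There is an $\mathcal{ALCQI}$-$T_C$Box $T_\Sigma(m)$, whose skeleton depends only on $\Sigma$ and whose numbers are $0$, $1$ and a parameter $m$, such that the following are equivalent:

1. $T_\Sigma(m)$ is consistent.
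2. $T_\Sigma(m)$ is finitely consistent.
3. $\Sigma$ has a solution in $\{0,\dots,m\}$ with $z_0=m$.

**Proof.** Take a concept name $A_z$ for each unknown $z$, and write $U$ for $A_{z_0}$. Let $C\approx C'$ abbreviate the two axioms
$$C\sqsubseteq(=1\ S\ C'),\qquad C'\sqsubseteq(=1\ S^{-1}\ C),$$
with a fresh role name $S$. The role $S$ can be interpreted so as to satisfy them iff $C$ and $C'$ have the same cardinality.

The $T_C$Box contains $(\geqslant m\ U)$, $(\leqslant m\ U)$ and all axioms $A_z\sqsubseteq U$. For each equation $z=u+v$, it contains
$$X\sqsubseteq\neg X',\qquad A_u\approx X,\qquad A_v\approx X',\qquad X\sqcup X'\approx A_z,$$
with fresh names $X,X'$. For each equation $z=u\cdot v$, it contains
$$X\sqsubseteq\neg U,\qquad X\sqsubseteq(=1\ R^{-1}\ A_u),\qquad X\approx A_z,$$
$$A_u\sqsubseteq(\geqslant m\ R\ U)\sqcap\bigl(=m\ R\ (X\sqcup(U\sqcap\neg A_v))\bigr),$$
with fresh names $X,R$.

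In a model, the cardinalities $|A_z|$ are at most $m$ and satisfy the additive equations. Consider an equation $z=u\cdot v$. Each element of $A_u$ is $R$-related to all of $U$. It therefore has exactly $m-|A_v|$ successors in $U\sqcap\neg A_v$, and hence exactly $|A_v|$ successors in $X$. Each element of $X$ has exactly one predecessor in $A_u$. Thus $|A_z|=|X|=|A_u|\cdot|A_v|$. So 1 implies 3.

Given a solution as in 3, take a set $U$ with $m$ elements and subsets $A_z$ of the given sizes. Interpret each $X$ and $X'$ by new elements in the required number, and add one spare element so that the domain is non-empty. For $z=u\cdot v$, let $R$ relate each element of $A_u$ to all of $U$ and to $|A_v|$ elements of $X$ of its own. Interpret the roles $S$ by bijections. This is a finite model. So 3 implies 2, which implies 1. ∎

### 4.2 Complexity Results

#### 4.2.1 $\mathcal{ALCQI}$ and $\mathcal{ALCQIO}$

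**Theorem 4.2 (Manders & Adleman, 1978)** Given $a,b,c\in\mathbb N$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution $x,y\in\mathbb N$.

To pass from cardinality restrictions to nominals, we adapt the spy-point construction used by Tobies (2000) so that it preserves the numbers.

**Lemma 4.3** From an $\mathcal{ALCQI}$-$T_C$Box $T$ one can compute in polynomial time an $\mathcal{ALCQIO}$-concept $C_T$ with one nominal that is (finitely) satisfiable iff $T$ is (finitely) consistent. The skeleton of $C_T$ depends only on that of $T$, and its numbers are those of $T$ and $1$.

**Proof.** Take a nominal $o$ and a fresh role name $\mathit{spy}$. Obtain $C^*$ from $C$ by recursively replacing each $(\bowtie m\ S\ C_1)$ with $(\bowtie m\ S\ (C_1^*\sqcap\exists \mathit{spy}^{-1}.o))$. Let $C_T$ be the conjunction of $o$, $\exists \mathit{spy}.o$, and the concepts $(\bowtie m\ \mathit{spy}\ C^*)$ for all $(\bowtie m\ C)\in T$.

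Given a model of $T$, let $o$ name any element, and relate this element by $\mathit{spy}$ to the whole domain. It then satisfies $C_T$.

Conversely, restrict a model of $C_T$ to the non-empty set of $\mathit{spy}$-successors of $o$. By induction on $C$, an element of this set satisfies $C$ in the restriction iff it satisfies $C^*$ in the original model. Hence the restriction is a model of $T$. ∎

**Theorem 4.4** There is a fixed $\mathcal{ALCQI}$-$T_C$Box $T(m)$ with one numerical parameter such that, for $m$ given in binary, consistency of $T(m)$ is NP-complete. The same holds for satisfiability of a fixed $\mathcal{ALCQIO}$-concept with one parameter and one nominal. Both statements also hold over finite models.

**Proof.** Membership in NP follows from Theorem 3.11. For hardness, we use the injective pairing function $\langle u,v\rangle=(u+v)^2+u$. Consider the equations
$$z_0=\langle\langle a,b\rangle,c\rangle,\qquad a\cdot x^2+b\cdot y=c,$$
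in which all letters are unknowns. Introducing an unknown for each subterm turns them into a fixed system $\Sigma$ as in Lemma 4.1. Put $T(m)=T_\Sigma(m)$.

Given an instance $(a,b,c)$ of the problem in Theorem 4.2, compute $m=\langle\langle a,b\rangle,c\rangle$. By injectivity, a solution of $\Sigma$ with $z_0=m$ solves this instance. Conversely, if the instance is solvable, we may take $x=0$ in case $a=0$, and $y=0$ in case $b=0$. Then every subterm has value at most $m$. By Lemma 4.1, $T(m)$ is (finitely) consistent iff the instance is solvable. Lemma 4.3 gives the result for concepts. ∎

This also shows that the restriction to exponential codings in Corollary 3.12 cannot be dropped.

**Corollary 4.5** Let $j\ge1$. For every $j$-exponential coding, the problems of Corollary 3.12 are in $j$-NExpTime. For some $j$-exponential coding, they are $j$-NExpTime-complete, even with a fixed skeleton.

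**Proof.** The upper bound follows from Theorem 3.11. For the lower bound, take a $j$-NExpTime-complete language $\mathcal L$ over $\{0,1\}$. Padding words to a suitable $j$-fold exponential length turns $\mathcal L$ into a language in NP. By Theorem 4.4, there is thus a function $w\mapsto m(w)$, computable in $j$-fold exponential time, such that $w\in\mathcal L$ iff $T(m(w))$ is consistent. Let the string $1w$ denote $m(w)$, and let every other string denote its binary value. Under this coding, $w\mapsto T(1w)$ is a polynomial reduction. ∎

#### 4.2.2 $\mathcal{ALCQ}$ and $\mathcal{ALCQO}$

Without inverse roles, a routine counting of types suffices, in the style of Baader (2019).

**Theorem 4.6** For every fixed skeleton of an $\mathcal{ALCQO}$-$T_C$Box, consistency with binary-coded numbers is in P.

**Proof.** Here a *type* is a truth assignment to the subconcepts that respects $\neg$ and $\sqcap$. For a non-empty set $\Theta$ of types, take integer unknowns $N_t\ge1$ and $d_{t,R,t'}$ with $0\le d_{t,R,t'}\le N_{t'}$, for all $t,t'\in\Theta$ and all role names $R$ of the input. They stand for the number of elements of type $t$, and for the number of $R$-successors of type $t'$ of such an element. Cardinality restrictions and nominals give linear constraints on the $N_t$. The truth value in $t$ of each number restriction gives a linear constraint on the $d_{t,R,t'}$.

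A solution yields a model, because the successors of different elements can be chosen independently. Conversely, given a model, let $\Theta$ be the set of realised types. Read the $d_{t,R,t'}$ off one element of each type, and replace all values above $M$, including infinite ones, by $M$. This preserves all constraints.

For a fixed skeleton, there are boundedly many sets $\Theta$ and boundedly many unknowns. Integer linear feasibility with a fixed number of unknowns is decidable in polynomial time (Lenstra, 1983). ∎

## 5. Conclusion

The NExpTime-completeness of $\mathcal{ALCQI}$ with cardinality restrictions or nominals, and of $C^2$, holds for every exponential coding of numbers. The reason is that a model can be replaced by one with a numerical certificate whose length is polynomial in the number of digits. For a fixed skeleton with binary numbers, reasoning is in NP. It can be NP-complete with inverse roles, and it is in P for $\mathcal{ALCQO}$.

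Two questions remain open. The factor $\log n$ in the exponent of Theorem 3.11 comes only from the balancing error $\delta$, and we do not know whether it can be removed. Also, the hard codings in Corollary 4.5 are constructed for the purpose. If binary notation is extended by the triply exponential expressions $2^{2^b}$, with $b$ in binary, our results give membership in 2-NExpTime, but no matching lower bound.
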